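# Discovering State Abstractions Without Searching the Action Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that provably discover a state abstraction from rich observations typically pay for the number of actions. When many agents act at once, this number is exponential. I show that the cost can be avoided. Suppose that a bandit algorithm solves the one-state, one-step version of a decision problem with $N$ samples. Then the sequential version, with an unknown $S$-state abstraction from a class $\Phi$, can be solved with a number of episodes polynomial in $N$, $S$, the horizon, the number of agents and the inverse accuracy, and linear in $\log|\Phi|$. The bandit algorithm is used as a black box, and the reduction is efficient given a regression oracle. As a consequence, Markov correlated equilibria of general-sum games with rich observations can be learned from a number of episodes polynomial in the number of agents. I also show that this consequence fails if the abstraction is allowed to be soft.

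## 1 Introduction

Picture twelve sailors on a racing yacht. Each has a few choices: trim a line, ease it, shift weight. The glare on the water never looks the same twice, but only a handful of situations matter, such as a gust or a lull. The crew must learn which scenes belong together and what to do in each.

These two tasks depend on one another. Two scenes belong together if every maneuver has the same effect in both, yet the crew has millions of joint maneuvers and will rehearse very few. Choosing which ones to rehearse is easier once the situations are known.

Abel (2020) asks three things of an abstraction: it should be cheap to find (D1), it should make learning fast (D2), and it should retain near-optimal behavior (D3). He closes by naming communities of agents as a key direction for the theory. There the first two desiderata appear to conflict. If a single joint action separates two states, then recovering the true abstraction requires finding that action among exponentially many. This leads to the central question of this paper:

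> *If a decision problem is easy once its state abstraction is known, does it remain easy when the abstraction must be discovered, no matter how many actions there are?*

### 1.1 Contributions

I answer yes for Block environments whose one-shot problems are tractable. The method never tries to recover the true abstraction. It runs one copy of a bandit algorithm for every observation, with all copies sharing their random bits. Two observations are grouped together when their copies receive the same feedback.

Section 2 gives background and prior work. Section 3 states the reduction (Theorem 3.1), and Section 4 proves it. Section 5 applies it to many agents. To my knowledge, this gives the first polynomial sample bound for equilibrium learning in general-sum Block Markov games with an unknown abstraction and arbitrarily many players. No reachability or factorization assumption is needed, and deviating players may use the entire observation.

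## 2 Background

### 2.1 Environments with a Hidden Abstraction

Let $\mathcal X$ be a set of observations and $\mathcal A$ a set of actions. Both are countable, and neither is ever enumerated. There are $n$ reward streams. In a game, $\mathcal A$ is the set of joint actions and each stream belongs to one player.

**Definition 2.1 (Block environment).** Let $\mathcal S$ be a set of $S$ abstract states. An episode starts from $s_1\sim\rho_0$ and lasts $H$ steps. At step $h$:

1. The learner sees $x_h\sim q_h(\cdot\mid s_h)$, drawn independently of the past given $s_h$.
2. The learner chooses $a_h\in\mathcal A$.
3. Given $(s_h,a_h)$, and independently of the past, the environment draws a reward $r_h\in[0,1/H]^n$ with mean $R_h(s_h,a_h)$ and a state $s_{h+1}\sim T_h(\cdot\mid s_h,a_h)$.

The learner sees the rewards and the final observation $x_{H+1}$, but never the abstract states. There is a state abstraction $\phi^*:\mathcal X\to\mathcal S$ with $\phi^*(x_h)=s_h$, and it lies in a known finite class $\Phi$. The objects $\rho_0,q,R,T$ are unknown.

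For a distribution $p$ over actions, I write $g(p)=\mathbb E_{a\sim p}\,g(a)$, and likewise $R_h(s,p)$ and $T_h(\cdot\mid s,p)$. For a distribution $\mu$ on $\mathcal S$, let $\mu(f)=\sum_s\mu(s)f(s)$. For a function $F$ of the step-$h$ observation, let $\bar F(s)=\mathbb E_{x\sim q_h(\cdot\mid s)}F(x)$. The largest possible return from step $h$ is $c_h=(H-h+1)/H$.

### 2.2 Value Loss

One definition covers both optimality and equilibrium. Each stream $i$ has a set $\mathcal D_i$ of *deviations* $\sigma:\mathcal A\to\mathcal A$, which includes the identity. Let $\sigma p$ denote the law of $\sigma(a)$ when $a\sim p$.

**Definition 2.2 (Value loss).** Let $\pi=(\pi_h:\mathcal X\to\Delta(\mathcal A))_{h\le H}$ be a Markov policy. Set $V^\dagger_{H+1}=0$ and, with $s=\phi^*(x)$,
$$
V^\dagger_{h,i}(x)=\sup_{\sigma\in\mathcal D_i}\Big[R_{h,i}(s,\sigma\pi_h(x))+\sum_{s'}T_h(s'\mid s,\sigma\pi_h(x))\,\bar V^\dagger_{h+1,i}(s')\Big].
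$$
The **value loss** of $\pi$ is
$$
L(\pi)=\max_i\Big(\rho_0(\bar V^\dagger_{1,i})-\mathbb E^\pi\sum_h r_{h,i}\Big).
$$

By dynamic programming, $V^\dagger$ is the best return available to a deviator who picks a deviation at each step from the whole history. Three cases are of interest.

- If $n=1$ and $\mathcal D_1$ contains all constant maps, then $L$ is the usual suboptimality.
- If $\mathcal D_i$ overwrites player $i$'s action with a constant, then $L\le\varepsilon$ gives an $\varepsilon$-coarse correlated equilibrium.
- If $\mathcal D_i$ replaces player $i$'s action with any function of that action, then $L\le\varepsilon$ gives an $\varepsilon$-correlated equilibrium.

### 2.3 Two Subroutines

**Definition 2.3 (Stage game).** A **stage game** of the environment is any function $g:\mathcal A\to[0,1]^n$ of the form
$$
g(a)=R_h(s,a)+\sum_{s'}T_h(s'\mid s,a)\,v(s'),\qquad v:\mathcal S\to[0,c_{h+1}]^n .
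$$
The gap of $p\in\Delta(\mathcal A)$ is $\operatorname{gap}(g,p)=\max_i\sup_{\sigma\in\mathcal D_i}\big(g_i(\sigma p)-g_i(p)\big)$.

**Definition 2.4 (Solver).** An **$(N,\alpha)$-solver** for a class $\mathcal G$ of functions $\mathcal A\to[0,1]^n$ is a randomized algorithm that adaptively plays $N$ actions. After playing $a$, it sees $n$ independent bits with means $g_1(a),\dots,g_n(a)$. It then outputs a distribution $p$ such that $\mathbb E\operatorname{gap}(g,p)\le\alpha$ for every $g\in\mathcal G$.

**Definition 2.5 (Regression oracle).** A **regression oracle** with accuracy $\eta$ receives $M$ independent samples $(x,x',y)\in\mathcal X^2\times[0,1]$. Whenever $\mathbb E[y\mid x,x']=f(\phi^*(x),\phi^*(x'))$ for some $f$, it returns $\hat f:\mathcal X^2\to[0,1]$ with
$$
\mathbb E\,\big|\hat f(x,x')-f(\phi^*(x),\phi^*(x'))\big|\le\eta .
$$
The expectation is over the samples and a fresh test pair. I assume $M\ge\eta^{-2}$. Regression on a single observation is the case $x'=x$.

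Least squares provides such an oracle. Let $\mathcal F$ contain the functions $f(\phi(x),\phi(x'))$ with $\phi\in\Phi$ and with values in $[0,1]$ that are multiples of $\eta/2$. Then $|\mathcal F|\le|\Phi|(3/\eta)^{S^2}$. By Hoeffding's maximal inequality, the empirical minimizer over $\mathcal F$ has expected squared error at most $\eta^2/4+\sqrt{2\log(2|\mathcal F|)/M}$. It therefore suffices to take
$$
M=\big\lceil 4\eta^{-4}\log(2|\mathcal F|)\big\rceil. \tag{1}
$$

### 2.4 Prior Work

**Discovering abstractions.** With one agent and few actions, Block MDPs are learnable (Jiang et al., 2017; Du et al., 2019; Misra et al., 2020; Mhammedi et al., 2023). These bounds are polynomial in $|\mathcal A|$. Rohatgi and Foster (2025) show that regression on pairs of observations is, in a precise sense, the minimal oracle for reward-free exploration in that setting.

**Lifting abstract algorithms.** Amortila et al. (2024a) ask when an algorithm for latent dynamics can be lifted to rich observations. They show that this fails for most classes with large latent state spaces. Their general positive result pays for the number of actions and for the size of a latent model class. Their black-box reductions need either hindsight access to latent states or additional self-prediction assumptions.

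**Many agents.** Exponential dependence on the number of players is known as the curse of multiagents. It can be avoided in tabular games (Jin et al., 2021; Song et al., 2022; Daskalakis et al., 2023), and with known features that make each player's marginal values linear (Cui et al., 2023; Wang et al., 2023). Wang et al. also treat general function classes, against a restricted class of deviations. The closest work is by Ni et al. (2023), who learn the representation in low-rank Markov games. Their bounds grow with the number of joint actions unless the transitions factor.

**Borrowed ideas.** The algorithm below uses several known devices:

- optimism, as in R-Max (Brafman and Tennenholtz, 2002);
- backward induction over replayed policies (Daskalakis et al., 2023; Wang et al., 2023);
- classification of real against impostor transitions (Misra et al., 2020);
- density ratios and coverage potentials for exploration (Xie et al., 2023; Amortila et al., 2024b);
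- shared random thresholds, as in replicable learning (Impagliazzo et al., 2022). Mhammedi et al. (2024) use related rounding to keep policies independent of noise.

The new steps are to let an arbitrary solver's feedback define the abstraction, and to prove that checking only the solver's own queries certifies all untried actions.

## 3 State Abstraction by Bandit Simulation

### 3.1 Main Result

**Theorem 3.1.** *Let $\varepsilon\in(0,1)$ and $\alpha=\varepsilon/(2SH)$. Suppose that every stage game of a Block environment lies in $\mathcal G$, and let $\mathscr B$ be any $(N,\alpha)$-solver for $\mathcal G$. Then the algorithm of Section 3.2, with least squares as its oracle, uses*
$$
\operatorname{poly}(N,n,S,H,1/\varepsilon)\cdot\log(2|\Phi|)
$$
*episodes and returns a Markov policy $\pi$ with $\mathbb E\,L(\pi)\le\varepsilon$.*

*With any regression oracle, the same guarantee holds with $\operatorname{poly}(N,n,S,H,1/\varepsilon,M)$ episodes and operations. Here an operation is an elementary step, a call to $\mathscr B$ or a draw from its output, or a call to the oracle or one of its predictors.*

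The bound depends on the actions only through $N$. It does not depend on the description length of $R$ and $T$.

The converse is immediate. When $S=H=1$ and the rewards are independent bits, a learner is exactly a solver. Hence *Block environments with stage games in $\mathcal G$ are polynomially learnable if and only if $\mathcal G$ has a polynomial solver.*

### 3.2 The Algorithm

Set $Q=N+1$ and
$$
\Lambda=\frac{4n}{\alpha},\quad K=\Big\lceil\frac{12\Lambda Q}{\alpha}\Big\rceil,\quad W=\frac{4\Lambda Q^2K}{\alpha},
$$
$$
\zeta=\frac{\alpha}{8nQW},\quad m=\Big\lceil\frac{4QS}{\zeta}\Big\rceil,\quad \eta=\frac{\zeta}{12QS\Lambda W}.
$$
The oracle is always run at accuracy $\eta$.

A **plan** is a list of maps $p_{h,t}:\mathcal X\to\Delta(\mathcal A)$ for $h\le H$ and $t\le Q$. Its policy is $\pi_h=p_{h,Q}$.

The plan's **probe** for step $h+1$ follows $\pi$ until it sees $x_h$. It then draws $t$ uniformly from $\{1,\dots,Q\}$ and plays an action from $p_{h,t}(x_h)$. The probe for step 1 simply draws $x_1$.

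Plan 0 plays one fixed action everywhere. Let $\xi^k_h$ be the law of $s_h$ under the step-$h$ probe of plan $k$, and define
$$
\mu^k_h=\frac1k\sum_{j=0}^{k-1}\xi^j_h .
$$
To *roll in with $\mu_h^k$* is to run the step-$h$ probe of a uniformly chosen earlier plan. The resulting observation has law $\sum_s\mu^k_h(s)q_h(\cdot\mid s)$, which I also denote by $\mu_h^k$.

> **Algorithm.** For $k=1,\dots,K$, build plan $k$ by setting $\hat V_{H+1}=0$ and calling Refine for $h=H,\dots,1$, with $\mu_h=\mu_h^k$. Return the policy of a uniformly chosen plan among $1,\dots,K$.

Refine assigns each observation a bit string, called its **code**. The codes are the discovered abstract states.

> **Refine($h$).** Draw a seed for $\mathscr B$. For a feedback string $z$, let $p(z)$ be the next action of $\mathscr B$, viewed as a point mass. If $z$ already contains all $N$ rounds of feedback, let $p(z)$ be the output of $\mathscr B$. Every code $z_1(x)$ starts empty.
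>
> For $t=1,\dots,Q$:
>
> 1. Draw $m$ observations from $\mu_h$, and list their codes $z_t(x)$.
> 2. For each listed code $z$, use fresh episodes to fit two predictors.
>    - *Payoff.* Roll in with $\mu_h$ to $x$, play $p(z)$, and observe $(r,x')$. From $M$ such samples, regress each coordinate of $r+\hat V_{h+1}(x')$ on $x$. Call the result $\hat g_z:\mathcal X\to[0,1]^n$.
>    - *Novelty.* Roll in with $\mu_h$ to $x$. With probability $1/(W+1)$, play $p(z)$ to obtain $x'$ and use label 1. Otherwise, draw $x'\sim\mu_{h+1}$ from a separate episode and use label 0. Fit $\hat f_z$ to $M$ such samples. Then draw fresh $x'_1,\dots,x'_M\sim\mu_{h+1}$ and set
>    $$\hat u_z(x)=\max\Big\{0,\ 1-\frac WM\sum_{j}\hat f_z(x,x'_j)\Big\}.$$
>
>    For unlisted codes, set $\hat g_z=0$ and $\hat u_z=0$.
> 3. If $t\le N$, draw one uniform vector $U_t\in[0,1]^n$, shared by all observations. Obtain $z_{t+1}(x)$ from $z_t(x)$ by appending the $n$ bits $\mathbb 1\{U_{t,i}<\hat g_{z_t(x),i}(x)\}$.
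>
> Return $p_{h,t}(x)=p(z_t(x))$ and
> $$\hat V_{h,i}(x)=\min\Big\{c_h,\ \hat g_{z_Q(x),i}(x)+\Lambda\sum_{t=1}^Q\hat u_{z_t(x)}(x)\Big\}.$$

Codes are computed on demand from the stored predictors. The algorithm uses at most $KHQm(1+4M)$ episodes. Together with (1), this gives the resource bounds in Theorem 3.1. It remains to bound the value loss.

## 4 Analysis

The proof compares the algorithm with an ideal run that knows $\phi^*$. I show four things:

1. The learned codes match the ideal ones on the training distribution (Lemma 4.2).
2. Untried actions cannot be much better than the ideal run believes (Lemma 4.3).
3. These errors add across steps and do not multiply (Lemma 4.4).
4. Few plans can stray far from the training distribution (Lemma 4.5).

### 4.1 The Ideal Run

Fix $k$, and suppress it from the notation until Lemma 4.5. When discussing Refine($h$), condition on everything that happened before that call. In particular, $\mu_h$, $\mu_{h+1}$ and $\hat V_{h+1}$ are fixed. Let $v_{h+1}(s')=\mathbb E_{x'\sim q_{h+1}(\cdot\mid s')}\hat V_{h+1}(x')$, and define
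$$
g_s(p)=R_h(s,p)+\sum_{s'}T_h(s'\mid s,p)\,v_{h+1}(s'),
$$
$$
f_p(s,s')=\frac{T_h(s'\mid s,p)}{T_h(s'\mid s,p)+W\mu_{h+1}(s')},\qquad u(s,p)=\sum_{s'}T_h(s'\mid s,p)f_p(s,s'),
$$
with $0/0=0$. The **novelty** $u(s,p)$ is large when playing $p$ in $s$ leads to states that $\mu_{h+1}$ rarely visits.

**Lemma 4.1.** *For every $\beta:\mathcal S\to[0,1]$ and all $s$ and $p$,*
$$
\sum_{s'}T_h(s'\mid s,p)\beta(s')\le u(s,p)+W\mu_{h+1}(\beta). \tag{2}
$$
*Moreover, fix a listed code $z$. In expectation over its fresh data and $x\sim\mu_h$, with $s=\phi^*(x)$,*
$$
\mathbb E\,\|\hat g_z(x)-g_s(p(z))\|_1\le n\eta,\qquad \mathbb E\,|\hat u_z(x)-u(s,p(z))|\le2W\eta. \tag{3}
$$

***Proof of Lemma 4.1.*** The definition of $f_p$ gives
$$
T_h(s'\mid s,p)=T_h(s'\mid s,p)f_p(s,s')+W\mu_{h+1}(s')f_p(s,s').
$$
Multiplying by $\beta(s')$ and summing gives (2). Summing without $\beta$ gives
$$
u(s,p)=1-W\sum_{s'}\mu_{h+1}(s')f_p(s,s'). \tag{4}
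$$

The payoff label has conditional mean $g_s(p(z))$. This depends on $x$ only through $s$, so the first bound in (3) follows from Definition 2.5.

By Bayes' rule, the novelty label has conditional mean $f_{p(z)}(s,s')$, because the emission probability of $x'$ cancels. The law of its input pair dominates $\frac{W}{W+1}\mu_h\otimes\mu_{h+1}$. So the mean error of $\hat f_z$ under $\mu_h\otimes\mu_{h+1}$ is at most $\eta(W+1)/W$. Averaging over $M$ reference points adds mean error at most $1/(2\sqrt M)\le\eta/2$. By (4), the total error is at most $(W+1)\eta+W\eta/2\le2W\eta$. Truncating at zero cannot increase it. ∎

The **ideal code** $z_t(s)$ of an abstract state $s$ uses the same seed and the same $U_t$ as the algorithm. It starts empty and grows by appending the bits
$$
\mathbb 1\{U_{t,i}<g_{s,i}(p_t(s))\},\qquad\text{where }p_t(s)=p(z_t(s)).
$$
Define the ideal total novelty and ideal value by
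$$
B_h(s)=\sum_{t=1}^Q u(s,p_t(s)),\qquad w_{h,i}(s)=\min\{c_h,\ g_{s,i}(p_Q(s))+\Lambda B_h(s)\}.
$$

Call an observation $x$ with $\phi^*(x)=s$ **faithful** if $z_Q(x)=z_Q(s)$. A faithful observation has $p_{h,t}(x)=p_t(s)$ for every $t$. The **local error** is
$$
e_h(x)=\begin{cases}\|\hat V_h(x)-w_h(s)\|_\infty&\text{if $x$ is faithful},\\ 1&\text{otherwise.}\end{cases}
$$
Let $\beta_h=\bar e_h$, which takes values in $[0,1]$, and set $\beta_{H+1}=0$.

### 4.2 The Learned Abstraction Is Accurate

There are $2^{nN}$ possible codes, but at most $S$ of them are ideal in any round. This keeps the simulation cheap.

**Lemma 4.2.** $\mathbb E\,\mu_h(\beta_h)\le\zeta$.

***Proof of Lemma 4.2.*** Let $F_t=\{x:z_t(x)=z_t(\phi^*(x))\}$, so that $F_1=\mathcal X$. Set $\ell_t(x)=0$ for $x\notin F_t$. For $x\in F_t$, with $s=\phi^*(x)$ and $z=z_t(s)$, set
$$
\ell_t(x)=\min\big\{1,\ \|\hat g_z(x)-g_s(p(z))\|_1+\Lambda|\hat u_z(x)-u(s,p(z))|\big\}.
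$$

Condition on the start of round $t$. This fixes $F_t$ and all the codes $z_t(s)$. Let $\lambda_s$ be the $\mu_h$-mass of the observations in $F_t$ with abstract state $s$.

The code $z_t(s)$ is unlisted with probability at most $(1-\lambda_s)^m$. Unlisted codes therefore contribute at most $\sum_s\lambda_s(1-\lambda_s)^m\le S/m$ to $\mathbb E\,\mu_h(\bar\ell_t)$. By (3), each state whose code is listed contributes at most $n\eta+2\Lambda W\eta\le3\Lambda W\eta$. Hence
$$
\mathbb E\,\mu_h(\bar\ell_t)\le S\Big(\frac1m+3\Lambda W\eta\Big)\le\frac{\zeta}{2Q}.
$$

The vector $U_t$ is drawn after the round's predictors are fitted. Two thresholds in $[0,1]$ give different bits with probability equal to their distance. So $x$ belongs to $F_t\setminus F_{t+1}$ with conditional probability at most $\ell_t(x)$. The expected mass of unfaithful observations is thus at most $\zeta/2$.

For faithful $x$, comparing the definitions of $\hat V_h$ and $w_h$ gives $e_h(x)\le\sum_t\ell_t(x)$. This contributes at most another $\zeta/2$. ∎

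This bound does not depend on whether $\hat V_{h+1}$ is accurate.

### 4.3 Untried Actions Are Certified

The error $\beta_{h+1}$ may be large in states that the learner has not visited, and a deviator may reach those states through an action that was never tried. The next lemma addresses this. Define
$$
\tilde v_{h+1,i}=\min\{c_{h+1},\ v_{h+1,i}+\beta_{h+1}\},\qquad \tilde g_s(a)=R_h(s,a)+\sum_{s'}T_h(s'\mid s,a)\tilde v_{h+1}(s').
$$
The function $\tilde g_s$ is a stage game, so it belongs to $\mathcal G$. The algorithm cannot compute it. Nevertheless, when none of the solver's queries is novel, the solver is likely to receive the same feedback under $g_s$ and $\tilde g_s$. Its output is then good for $\tilde g_s$ as well.

Writing $(\cdot)_+$ for the positive part, let
$$
\delta_h=\max_{s,i}\Big(\sup_{\sigma\in\mathcal D_i}\tilde g_{s,i}(\sigma p_Q(s))-w_{h,i}(s)\Big)_+ .
$$
The maximum is over all abstract states, whether visited or not.

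**Lemma 4.3.** $\mathbb E\,\delta_h\le S\,(\alpha+n/\Lambda+nQW\zeta)$.

***Proof of Lemma 4.3.*** Condition on the start of Refine($h$). This fixes $g_s$, $\tilde g_s$ and $\kappa=W\mu_{h+1}(\beta_{h+1})$. By (2), for all $s$, $p$ and $i$,
$$
0\le\tilde g_{s,i}(p)-g_{s,i}(p)\le u(s,p)+\kappa. \tag{5}
$$

Fix $s$. Let $\delta(s)\in[0,1]$ be its term in the maximum defining $\delta_h$, and write $u_t=u(s,p_t(s))$.

Run $\mathscr B$ a second time with the same seed and the same $U_t$, using $\tilde g_s$ in place of $g_s$. Call its output $\tilde p$. The seed and the $U_t$ are independent of $\tilde g_s$, so this run has exactly the law in Definition 2.4. Therefore $\mathbb E\operatorname{gap}(\tilde g_s,\tilde p)\le\alpha$. There are three cases.

*Case 1: $\Lambda B_h(s)\ge1$.* Then $w_{h,i}(s)=c_h\ge\tilde g_{s,i}$ for every $i$, so $\delta(s)=0$.

*Case 2: $\Lambda B_h(s)<1$ and the two runs receive identical feedback.* Then $\tilde p=p_Q(s)$. By (5), and since $u_Q\le\Lambda B_h(s)$ and $\tilde g_{s,i}\le c_h$, we have $\tilde g_{s,i}(\tilde p)\le w_{h,i}(s)+\kappa$. Hence $\delta(s)\le\operatorname{gap}(\tilde g_s,\tilde p)+\kappa$.

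*Case 3: $\Lambda B_h(s)<1$ and the feedback differs.* In the first round $t\le N$ where it differs, both runs play $p_t(s)$. For some $i$,
$$
g_{s,i}(p_t(s))\le U_{t,i}<\tilde g_{s,i}(p_t(s)),
$$
and also $u_1+\dots+u_t<1/\Lambda$. The quantities $p_t(s)$ and $u_1,\dots,u_t$ are determined before $U_t$ is drawn. By (5), this case has probability at most
$$
\mathbb E\sum_{t=1}^N\mathbb 1\{u_1+\dots+u_t<1/\Lambda\}\;n(u_t+\kappa)\le\frac n\Lambda+nN\kappa .
$$

Combining the cases gives $\mathbb E\,\delta(s)\le\alpha+n/\Lambda+nQ\kappa$. Now sum over $s$ and remove the conditioning. Lemma 4.2 gives $\mathbb E\kappa\le W\zeta$, which completes the proof. ∎

### 4.4 Value Loss

Let $d_h$ be the law of $s_h$ under the plan's policy $\pi$, and let $b_h=\min\{1,\Lambda B_h\}$.

**Lemma 4.4.** $L(\pi)\le\sum_{h=1}^H\big[\delta_h+d_h(2\beta_h+b_h)\big]$.

***Proof of Lemma 4.4.*** Let $\Delta_h=\delta_h+\dots+\delta_H$ and $\Delta_{H+1}=0$. I first show by backward induction that
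$$
\bar V^\dagger_{h,i}\le\tilde v_{h,i}+\Delta_h. \tag{6}
$$

Both sides vanish at $h=H+1$. Assume (6) at $h+1$, and let $\phi^*(x)=s$. If $x$ is faithful, then
$$
V^\dagger_{h,i}(x)\le\sup_{\sigma\in\mathcal D_i}\tilde g_{s,i}(\sigma p_Q(s))+\Delta_{h+1}\le w_{h,i}(s)+\Delta_h\le\hat V_{h,i}(x)+e_h(x)+\Delta_h .
$$
If $x$ is unfaithful, the final bound still holds because $e_h(x)=1$. Averaging over $x\sim q_h(\cdot\mid s)$ and using $V^\dagger_{h,i}\le c_h$ proves (6).

Next, every observation satisfies
$$
\hat V_{h,i}(x)\le g_{s,i}(\pi_h(x))+e_h(x)+b_h(s).
$$
For faithful $x$, this follows from the definition of $w_h$. For unfaithful $x$, it again follows from $e_h(x)=1$.

Since $g_{s,i}(\pi_h(x))=\mathbb E^\pi[r_{h,i}+\hat V_{h+1,i}(x_{h+1})\mid x_h=x]$, telescoping along $\pi$ gives
$$
\rho_0(v_{1,i})-\mathbb E^\pi\sum_h r_{h,i}\le\sum_h d_h(\beta_h+b_h).
$$
Finally, (6) at $h=1$ gives $\rho_0(\bar V^\dagger_{1,i})\le\rho_0(v_{1,i})+d_1(\beta_1)+\Delta_1$. Adding the last two inequalities proves the lemma. ∎

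### 4.5 Exploration

Restore the index $k$. Let $Z^k_h=\{s:\xi^k_h(s)>K\mu^k_h(s)\}$ be the set of states that plan $k$ probes far more often than earlier plans did. Let $\chi^k_h$ be the probability of $Z_h^k$ under $\xi^k_h$.

**Lemma 4.5.** *For every $h\le H+1$, we have $\sum_{k=1}^K\chi^k_h\le2S$. For every $k$ and every $h\le H$,*
$$
d^k_h(\beta^k_h)\le QK\,\mu^k_h(\beta^k_h)+Q\chi^k_h, \tag{7}
$$
$$
d^k_h(b^k_h)\le d^k_h(\beta^k_h)+\Lambda Q\chi^k_{h+1}+\frac{\Lambda SQ^2K}{W}. \tag{8}
$$

***Proof of Lemma 4.5.*** Fix $s$, and let $k$ be the last index with $s\in Z^k_h$, if there is one. Then $\xi^k_h(s)>\sum_{j<k}\xi^j_h(s)$, so $\sum_{j\le k}\xi^j_h(s)<2$. Summing over $s$ proves the first claim.

A probe follows the plan's policy with probability at least $1/Q$, so $d^k_h\le Q\xi^k_h$. Splitting according to membership in $Z^k_h$ gives (7).

For (8), drop the index $k$. Let $d'(s)=d_h(s)(1-\beta_h(s))$ and $T_{s,t}(s')=T_h(s'\mid s,p_t(s))$. Given $s$, the observation is faithful with probability at least $1-\beta_h(s)$. The definition of the probe therefore gives
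$$
\sum_{s,t}d'(s)\,T_{s,t}(s')\le Q\,\xi_{h+1}(s')\qquad\text{for every }s'. \tag{9}
$$
Now expand
$$
\sum_s d'(s)B_h(s)=\sum_{s,t,s'}d'(s)\,T_{s,t}(s')\,\frac{T_{s,t}(s')}{T_{s,t}(s')+W\mu_{h+1}(s')}.
$$
By (9), the terms with $s'\in Z_{h+1}$ total at most $Q\chi_{h+1}$.

For $s'\notin Z_{h+1}$, (9) gives $d'(s)T_{s,t}(s')\le QK\mu_{h+1}(s')$. Each such term is then at most $QK\,T_{s,t}(s')/W$, and together they total at most $SQ^2K/W$.

Since $d_h(b_h)\le d_h(\beta_h)+\Lambda\sum_sd'(s)B_h(s)$, inequality (8) follows. ∎

***Proof of Theorem 3.1.*** By Lemmas 4.4 and 4.5,
$$
L(\pi^k)\le\sum_h\Big[\delta^k_h+3QK\mu^k_h(\beta^k_h)+3Q\chi^k_h+\Lambda Q\chi^k_{h+1}+\frac{\Lambda SQ^2K}{W}\Big].
$$
Average over $k$, take expectations, and apply Lemmas 4.2, 4.3 and 4.5. This gives
$$
\mathbb E\,L(\pi)\le HS\Big[\alpha+\frac n\Lambda+(nQW+3QK)\zeta+\frac{(6+2\Lambda)Q}{K}+\frac{\Lambda Q^2K}{W}\Big].
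$$
Since $\Lambda\ge8$ and $W\ge3K$, the parameter choices make each of the last four terms in the bracket at most $\alpha/4$. Hence $\mathbb E\,L(\pi)\le2HS\alpha=\varepsilon$. ∎

## 5 Extensions

### 5.1 Many Agents

**Theorem 5.1.** *Consider any Block environment with $n$ players, each having at most $A$ actions. Rewards and transitions may depend arbitrarily on the joint action. A Markov policy whose expected correlated-equilibrium loss is at most $\varepsilon$ can be learned from*
$$
\operatorname{poly}(n,A,S,H,1/\varepsilon)\cdot\log(2|\Phi|)
$$
*episodes. The same policy satisfies the same bound for coarse correlated equilibrium.*

***Proof of Theorem 5.1.*** By Theorem 3.1, it suffices to give a polynomial solver for all $n$-player games. The construction is standard (compare Goldberg and Roth, 2016).

Blum and Mansour (2007) give an efficient algorithm that chooses distributions over $A$ actions and has swap regret $O(\sqrt{\tau A\log A})$ against any $\tau$ payoff vectors in $[0,1]^A$. Run one copy per player for $\tau=O(A\log(2A)/\alpha^2)$ rounds, so that the average swap regret is at most $\alpha/4$.

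In each round, estimate every player's payoff for each of its actions against the others' current mixed strategies. Feed these estimates to the copies. By Hoeffding's inequality, $O(\alpha^{-2}\log(nA\tau/\alpha))$ plays per estimate make all estimates accurate to $\alpha/8$, with probability at least $1-\alpha/2$.

On that event, the average of the $\tau$ product distributions has gap at most $\alpha/2$. Its expected gap is therefore at most $\alpha$, with $N=\tilde O(nA^2/\alpha^4)$. Constant deviations are special cases of swaps, which gives the last claim. ∎

When the agents share a reward, the policy can be deterministic.

**Corollary 5.1.** *Suppose that $J$ agents, each with at most $A$ actions, share one reward. Then $\operatorname{poly}(J,A,S,H,1/\varepsilon)\log(2|\Phi|)$ episodes suffice to learn a deterministic Markov policy with expected Nash gap at most $\varepsilon$.*

***Proof of Corollary 5.1.*** Take $n=1$. Let $\mathcal D_1$ contain the identity and all maps that overwrite one agent's action with a constant.

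The solver starts at any joint action. It estimates the payoffs of that action and its at most $JA$ neighbors to accuracy $\alpha/16$. It moves to a neighbor if the estimated gain is at least $\alpha/4$, and stops otherwise.

When all estimates are accurate, each move gains at least $\alpha/8$. So the solver stops within $8/\alpha$ moves, at a pure action with gap at most $\alpha/2$. Capping the number of moves and allowing failure probability $\alpha/2$ gives $N=\tilde O(JA/\alpha^3)$.

Every $\pi_h(x)$ returned by Refine is an output of the solver, so the policy is deterministic. ∎

### 5.2 Private Observations

Agents often have different sensors. They can then use different abstractions and still coordinate.

**Corollary 5.2.** *Suppose that $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_J$ and $x=(x^1,\dots,x^J)$. Suppose also that, for each $j$, some function in a known finite class $\Phi_j$ recovers $s$ from the view $x^j$. The views may be arbitrarily correlated given $s$.*

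*Then Theorem 3.1 holds with an extra $\operatorname{poly}(J)$ factor and with $\max_j|\Phi_j|$ in place of $|\Phi|$, for a policy in which agent $j$'s action depends only on $x^j$ and a shared random seed. No seed is needed if the solver outputs pure actions.*

As usual for correlated equilibria, the seed belongs to the correlation device and is hidden from a deviator.

***Proof of Corollary 5.2.*** In Refine, keep one code per view. Each has its own lists and its own predictors, which read only that view. All codes share the solver's seed, the vectors $U_t$, and the continuation value $\hat V_{h+1}$. They therefore have the same ideal code.

Compute $\hat V_h$, and $p_{h,t}$ for $t<Q$, from view 1. To act, agent $j$ uses the shared seed to sample a joint action from the output of its own code, and executes its own coordinate. Let $p_{h,Q}(x)$ be the law of the resulting joint action.

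Call $x$ faithful if all $J$ codes are ideal. Faithful observations still satisfy $p_{h,t}(x)=p_t(s)$ for every $t$, so Lemmas 4.3–4.5 are unchanged. Multiplying $m$ and $1/\eta$ by $J$ and taking a union bound over views restores Lemma 4.2. ∎

### 5.3 Soft Abstractions

A soft abstraction (Singh et al., 1995) maps each observation to a distribution over abstract states. One might hope that Theorem 5.1 extends to this case. It does not, even if the abstraction is given.

**Theorem 5.2.** *For every $k\ge1$, there is a family of one-step games with $k+1$ players, two actions each, and a known soft abstraction onto $2k$ states, with the following property. Any learner with expected coarse-correlated-equilibrium loss at most $1/(12k^2)$ on every game in the family needs at least $2^{k-1}$ episodes.*

Here deviations may depend on the observation, and payoffs are averaged over the hidden abstract state.

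***Proof of Theorem 5.2.*** Let $x$ be uniform on $\{0,1\}^k$. The abstract state is $(j,x_j)$ for a uniform $j\in\{1,\dots,k\}$. In state $(j,b)$, player $j$ receives $\mathbb 1\{a_j=b\}$, and the other players in $\{1,\dots,k\}$ receive zero. In every state, player 0 receives $\mathbb 1\{a_0=\theta(a_1,\dots,a_k)\}$ for an unknown Boolean function $\theta$.

Let a policy have loss $L$. Player $j$ gains $\mathbb P(a_j\ne x_j)/k$ by playing $x_j$. Hence $\mathbb P(a_{1:k}\ne x)\le k^2L$.

Player 0 can therefore earn at least $1-k^2L$ by playing $\theta(x)$. Under the policy, it earns at most $\mathbb P(a_0=\theta(x))+k^2L$. It follows that
$$
\mathbb P(a_0\ne\theta(x))\le3k^2L .
$$

Now draw $\theta$ uniformly. Each episode reveals one entry of $\theta$, and unrevealed entries remain fair coins. After $\tau$ episodes, the left side has expectation at least $\frac12(1-\tau2^{-k})$. If $\mathbb EL\le1/(12k^2)$, this is at most $1/4$, so $\tau\ge2^{k-1}$. ∎

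## 6 Concluding Remarks

In Block environments, discovering a state abstraction costs only a polynomial more than solving the one-shot decision problem, however large the action space is. The codes are found by regression (D1). They let a bandit algorithm be reused across all observations (D2). They also support near-optimal or near-equilibrium behavior (D3).

The result has three limits. First, the polynomial has high degree, so the theorem settles tractability and does not give a practical method. Second, training is centralized, although Corollary 5.2 decentralizes execution. Third, observation noise is drawn afresh at each step, so the proof does not cover temporally correlated distractors (Efroni et al., 2022).
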